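# A Sharp Lower Bound for Exact Second-Order Tests in Switching Time Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Second-order sufficient conditions for the switching times of a bang-bang or bang-singular control are verified by integrating differential equations along the reference extremal. The least number of scalar equations, quadratures included, that an exact test needs in the worst case is determined. The setting is a smooth, time-dependent Mayer problem with fixed final time, $n\ge3$ states, $a<n$ free initial values and $r<n$ terminal constraints. The extremal is normal, has a nonzero adjoint and $d>r-a$ switching times, and is given in feedback form. On the $k$th arc, the number is
$$np_k-\binom{p_k+1}{2}-\binom{c_k+1}{2},$$
where $p_k=\min\{a+k-1,n-1\}$ and $c_k=\max\{r+k-d-1,0\}$. The lower bound holds for every finite branching procedure that solves initial value problems with $C^1$ right-hand sides on prescribed intervals, with free storage of the results. Given a bound on the linearized dynamics, one backward and one forward sweep attain it.

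**Keywords** Bang-bang control · Singular control · Second-order sufficient conditions · Riccati equations · Lower bounds

## 1 Introduction

Second-order sufficient conditions (SSC) for bang-bang controls can be stated in terms of the induced optimization problem, whose variables are the switching times and the free initial values, cf. Agrachev et al. [1] and Osmolovskii/Maurer [2]. Vossen [3] extended this problem to controls with singular arcs in feedback form. His main result is that its SSC can be checked without solving any second-order variational equation. We ask how many further equations can be saved. Optimality among all controls in the presence of singular arcs is a different question, for which we refer to Aronna et al. [4] and Poggiolini/Stefani [5].

Suppose that there are $n$ states, $a$ free initial values, $r$ terminal constraints and $d$ switching times. On the $k$th arc, the test in [3] carries $a+k-1$ variational derivatives and one quadrature for each pair of them. This amounts to
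$$n(a+k-1)+\binom{a+k}{2}\tag{1}$$
scalar equations. The bang-bang test of Maurer/Osmolovskii [6] uses a linear equation for a symmetric $n\times n$ matrix. Efficient computations of the Hessian were developed by Johnson/Murphey [7] and Stellato et al. [8]. We are not aware of an earlier lower bound for such tests.

We show that, for a fixed final time and under Assumptions 2.1–2.3 below, the optimal worst-case number on the $k$th arc is
$$N_k:=np_k-\binom{p_k+1}{2}-\binom{c_k+1}{2},\tag{2}$$
where
$$p_k:=\min\{a+k-1,\,n-1\},\qquad c_k:=\max\{r+k-d-1,\,0\}.$$
The lower bound concerns exact tests made of finitely many integrations with $C^1$ right-hand sides on prescribed intervals. The equations may be nonlinear, run in either direction, use derivatives of the data of any order and depend on all earlier results. Every such test meets a problem, satisfying the SSC, on which it integrates at least $N_k$ equations throughout the $k$th arc, for all $k$ at once. Thus extra work on one arc cannot buy a saving on another.

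The matching test combines two known ideas: the transport of subspaces by Riccati equations, cf. Ascher et al. [9], and the treatment of one switching time after another, cf. [1]. The description of the second variation by Lagrangian subspaces is also standard, cf. Agrachev/Beschastnyi [10].

For the lower bound, we view the unknowns of the differential equations as real messages between parts of the time interval. This model of communication goes back to Abelson [11]. His bound by the rank of a mixed Hessian was extended to decision problems by Grigoriev [12] and Blanc et al. [13]. For a simple eigenvalue of a sum of two matrices, however, this rank is only linear in the matrix size. Luo/Tsitsiklis [14] proved a quadratic bound for computing an entry of the inverse of such a sum, within a restricted class of protocols. We need an exact bound for arbitrary $C^1$ messages, which must also account for endpoint constraints and free storage.

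Section 2 states the problem and defines the admissible tests. The two-sweep test is given in Sect. 3, and the lower bound is proved in Sect. 4. Section 5 constructs hard problems for every sequence of bang and singular arcs of a scalar control and compares the counts (1) and (2).

## 2 Statement of the Problem and Second-Order Conditions

### 2.1 Basic Assumptions

Let $t_f$ be fixed and let $U$ be a box. We consider the problem
$$\begin{aligned}\min\quad&g(x(t_f)),\\ \text{s.t.}\quad&\dot x=f_1(t,x)+f_2(t,x)u,\qquad u(t)\in U,\\ &x_i(0)=x_i^0\quad(a<i\le n),\qquad \phi(x(t_f))=0,\end{aligned}\tag{3}$$
with $x(t)\in\mathbb R^n$, $\phi:\mathbb R^n\to\mathbb R^r$ and data of class $C^\infty$. The Hamiltonian is $H=\lambda(f_1+f_2u)$, with a row vector $\lambda$, and the switching function is $\sigma=\lambda f_2$. We fix an admissible pair $(\hat x,\hat u)$.

**Assumption 2.1** The pair satisfies the minimum principle in normal form with a nonzero adjoint. Thus $\hat u(t)$ minimizes $\sigma(t)u$ over $U$, and
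$$\dot\lambda=-H_x,\qquad \lambda_i(0)=0\quad(i\le a),\qquad \lambda(t_f)=g_x+\rho\phi_x\ne0.$$

**Assumption 2.2** The control has switching times $0=t_0<t_1<\dots<t_d<t_{d+1}=t_f$. On each arc $J_k=[t_{k-1},t_k]$, every component either stays at a bound or is singular with interior values. Moreover, $\hat u(t)=u^k(t,\hat x(t))$ on this arc, for a smooth feedback $u^k$ whose bang components are constant.

**Assumption 2.3** We have $n\ge3$, $d\ge1$, $a<n$, $r<n$ and $r<a+d$.

Put $h=f_1+f_2u^k$ on the $k$th arc. Let $z\in\mathbb R^{a+d}$ collect the free initial values and the switching times, and let $x(\cdot,z)$ be the corresponding solution of $\dot x=h(t,x)$. The *induced problem* is to minimize $g(x(t_f,z))$ subject to $\Phi(z):=\phi(x(t_f,z))=0$.

Let $\Omega$ be the Hessian form of $(g+\rho\phi)(x(t_f,z))$ at the reference point $\hat z$, and put $\mathcal C=\operatorname{Ker}\Phi_z(\hat z)$. The first-order conditions hold at $\hat z$ by [3, Corollary 4.1]. The SSC are
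$$\text{(a)}\ \ \operatorname{rank}\Phi_z(\hat z)=r,\qquad\quad\text{(b)}\ \ \Omega(\zeta)>0\quad\forall\zeta\in\mathcal C\setminus\{0\}.\tag{4}$$
The inequality $r<a+d$ ensures that (b) is not void.

### 2.2 Variational Derivatives

We write $y^{i\pm}$ for the one-sided limits of a function $y$ at $t_i$, and $[y]^i$ for its jump. For $\zeta=(\zeta_0,\tau)\in\mathbb R^a\times\mathbb R^d$, the derivative $y$ of $x(\cdot,\hat z+\alpha\zeta)$ at $\alpha=0$ satisfies
$$y(0)=(\zeta_0,0),\qquad \dot y=h_xy,\qquad [y]^i=-[h]^i\tau_i.$$
The second derivative $y_2$ satisfies $y_2(0)=0$ and $\dot y_2=h_xy_2+h_{xx}(y,y)$. Continuity of the state at $t_i+\alpha\tau_i$ gives
$$[\,y_2+2\tau_ih_xy+\tau_i^2(h_t+h_xh)\,]^i=0.$$
By Assumption 2.2, $\lambda h_x=H_x$ and $\lambda h_t=H_t$. Integrating the derivative of $\lambda y_2$ therefore yields
$$\Omega(\zeta)=y(t_f)^T(g+\rho\phi)_{xx}\,y(t_f)+\sum_{i=1}^d\Omega_i+\int_0^{t_f}y^T(\lambda h)_{xx}\,y\,dt,\tag{5}$$
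where
$$\Omega_i=\lambda[y_2]^i=D^i(H)\tau_i^2-[H_x]^i(y^{i-}+y^{i+})\tau_i,\qquad D^i(H)=-\dot\sigma^{i\pm}[\hat u]^i,$$
cf. [3, (14) and Proposition 4.4]. The term containing $y^{i-}$ also occurs for variations of the initial state. It is missing in [3, (59)] but follows from [3, (46)].

Since $\lambda(0)y(0)=0$ and $\lambda[h]^i=0$, we have $\lambda y\equiv0$. Put $\nu=n-1$. Let the $n\times\nu$ matrix $E(t)$ have orthonormal columns spanning $\operatorname{Ker}\lambda(t)$, and let it be continuous and smooth on each arc. No integration is needed to find it. The curve $\lambda^T/|\lambda|$ misses some unit vector, and the reflection taking this vector to $\lambda^T/|\lambda|$ provides $E$.

Writing $y=E\eta$, we obtain
$$\eta(0)\in V_0,\qquad\dot\eta=A(t)\eta,\qquad[\eta]^i=b_i\tau_i,\tag{6}$$
with $\dim V_0=a$, $A=E^T(h_xE-\dot E)$ and $b_i=-E^T[h]^i$. The integrand in (5) is $\eta^TW\eta$ with $W=E^T(\lambda h)_{xx}E$, and $\Omega_i$ is a quadratic form in $(\eta^{i-},\tau_i)$. The subspace $\mathcal C$ is given by $C\eta(t_f)=0$, where $C=\phi_xE(t_f)$.

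**Definition 2.1** Let $t\in J_k$. A *past variation* at $t$ is a vector $(\zeta_0,\tau_1,\dots,\tau_{k-1})$. A *future variation* at $t$ is a vector $(\eta(t),\tau_k,\dots,\tau_d)$ whose continuation by (6) satisfies $C\eta(t_f)=0$. The spaces of values $\eta(t)$ of past and future variations are $V^-(t)$ and $V^+(t)$, and $V(t):=V^-(t)\cap V^+(t)$. The parts of (5) before and after $t$ are denoted by $\Omega_t^-$ and $\Omega_t^+$.

The elements of $\mathcal C$ are the pairs of a past and a future variation with the same value $\eta(t)$.

**Lemma 2.1** *On $J_k$ we have $\dim V^-\le p_k$. If $\operatorname{rank}C=r$, then also $\operatorname{codim}V^+\ge c_k$. Condition (4a) holds if and only if $\operatorname{rank}C=r$ and $V^-(t)+V^+(t)=\mathbb R^\nu$ for one, and then for every, time $t$.*

*Proof* Inside an arc, both spaces are transported by $\dot\eta=A\eta$. At a switching time,
$$V^-(t_i^+)=V^-(t_i^-)+\mathbb Rb_i,\qquad V^+(t_i^-)=V^+(t_i^+)+\mathbb Rb_i.\tag{7}$$
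This gives the two bounds and shows that $\dim(V^-+V^+)$ is constant. At $t=t_f$, the stated condition says that $C$ maps $V^-(t_f)$ onto $\mathbb R^r$. □

For $0\le c\le p\le\nu$, put $e=\nu-p$, $q=p-c$ and
$$N(p,c):=\binom n2-\binom{e+1}2-\binom{c+1}2=ce+q(c+e)+\binom{q+1}2.\tag{8}$$
Then $N_k=N(p_k,c_k)$, and $N$ is nondecreasing in $p$ and nonincreasing in $c$. Assumption 2.3 gives $p_k>c_k$ and $N_k>0$, with two exceptions: the first arc if $a=0$, and the last arc if $r=\nu$. In these cases $p_k=c_k$ and $N_k=0$.

### 2.3 Verification Schemes

We consider classes of problems that share the reference extremal, its multipliers and the endpoint data. A test may depend on these shared objects in any way. A *list of data at time $t$* consists of finitely many partial derivatives, of any order, of $f_1$, $f_2$ and the feedbacks at finitely many points $(t,x)$.

**Definition 2.2** A *scheme* is a finite tree of instructions. It maintains a list $\mathcal R$ of real numbers, called the *record*. There are four kinds of instructions.

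(i) *Evaluation.* Append to $\mathcal R$ a list of data at a prescribed time.

(ii) *Integration.* On a prescribed closed subinterval of an arc, solve
$$\dot w=F(t,w,\tilde w(t),\mathcal R,\mathcal D(t)),\qquad w=w_0(\mathcal R)\ \text{ at one end},$$
and append to $\mathcal R$ the value of $w$ at the other end. Here $\tilde w$ collects the earlier solutions defined on this interval, and $\mathcal D(t)$ is a list of data at time $t$.

(iii) *Branching.* Choose the next instruction according to whether $\mathcal R$ lies in a prescribed set, which may be arbitrary.

(iv) *Stop.* Accept or reject.

The maps $F$ and $w_0$ are $C^1$ on open sets. The points $x$ in a list of data may be $C^1$ functions of $(t,w,\tilde w,\mathcal R)$. For every problem in the class, each instruction that is reached must be executable. In particular, the solution in (ii) must exist on the whole interval.

The times $t_i$ and all times prescribed in the tree divide $[0,t_f]$ into finitely many *cells*. The *load* of a run on a cell is the sum of $\dim w$ over the executed integrations that cover this cell.

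Only integrations are counted. A quadrature is one scalar equation, while storage and computations with the record are free. The test in [3] is a scheme with load (1). Adjoint equations, variational equations of higher order, comparison trajectories and restarts at intermediate times are all admitted.

## 3 A Two-Sweep Scheme

Assume that $\|A(t)\|\le A_{\max}$, and divide the arcs into cells of length at most $1/(4A_{\max})$.

A subspace is transported through a cell as follows. Choose orthonormal coordinates $\eta=(\eta',\eta'')$ in which it equals $\{\eta''=0\}$ at the starting time. At other times it is $\{\eta''=G\eta'\}$, where $G$ starts at zero and
$$\dot G=A_{21}+A_{22}G-G(A_{11}+A_{12}G).\tag{9}$$
Solutions in the subspace satisfy $\dot\eta'=(A_{11}+A_{12}G)\eta'$.

Since $\|\dot G\|\le A_{\max}(1+\|G\|)^2$, we have $\|G\|\le1$ for a time $1/(2A_{\max})$. The new coefficient matrix thus has norm at most $2A_{\max}$. Hence the construction can be applied a second time on the same cell, to a subspace of the first one.

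Below, $p$ and $c$ denote the actual values of $\dim V^-$ and $\operatorname{codim}V^+$ on the current arc $J_k$.

**Step 1:** Reject if $\operatorname{rank}C<r$. Otherwise compute $V^+$ backward from $V^+(t_f)=\operatorname{Ker}C$, using (9) and (7). Reject before integrating on $J_k$ if $c>p_k$. At $t=0$, reject unless $V_0+V^+(0)=\mathbb R^\nu$.

**Step 2:** Start with $V(0)=V_0\cap V^+(0)$ and the form $\bar P=0$ on it. Along each arc, transport $V$ forward as a subspace of $V^+$ by the second application of (9). On each cell this gives coordinates $\eta=\Xi(t)\bar\eta$ on $V(t)$ with $\dot{\bar\eta}=\bar A(t)\bar\eta$. Integrate also the symmetric equation
$$\dot{\bar P}=\Xi^TW\Xi-\bar A^T\bar P-\bar P\bar A.\tag{10}$$

**Step 3:** At a switching time $t_i$, consider the form $\bar P(\eta)+\Omega_i(\eta,\tau_i)$ on
$$\mathcal V_i=\{(\eta,\tau_i):\ \eta\in V(t_i^-),\ \eta+b_i\tau_i\in V^+(t_i^+)\}.$$
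By (7), the map $(\eta,\tau_i)\mapsto\eta+b_i\tau_i$ takes $\mathcal V_i$ onto $V(t_i^+)$. Reject unless the form is positive definite on the kernel of this map. Otherwise define $\bar P(t_i^+)$ by minimizing the form over the fibres, and continue along the next arc.

**Step 4:** Accept if and only if the sum of $\bar P(t_f)$ and the terminal term in (5) is positive definite on $V(t_f)$.

The algebra at the ends of the cells can be done by Gaussian elimination and orthogonalization, with branching on the pivots. Thus Steps 1–4 form a scheme.

**Proposition 3.1** *For all problems with $\|A\|\le A_{\max}$, this scheme accepts exactly when the SSC hold. Its load is at most $N_k$ on every cell of $J_k$.*

*Proof* By Lemma 2.1, Step 1 rejects exactly when (4a) fails. We claim that, as long as the forward sweep continues, the following holds:

- $\Omega_t^-$ is positive definite on the past variations with $\eta(t)=0$;
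- for $\eta\in V(t)$, the value $\bar P(t)(\eta)$ is the minimum of $\Omega_t^-$ over the past variations ending at $\eta$.

This is true at $t=0$. Inside an arc, all past variations with the same end value receive the same increment $\int\eta^TW\eta\,dt$, which (10) reproduces.

Now consider the past variations at $t_i^+$ that end in $V^+(t_i^+)$. By the claim at $t_i^-$, the form $\Omega^-$ on these is the direct sum of a positive definite form and the form in Step 3. If Step 3 does not reject, the claim follows at $t_i^+$. If it rejects, there is a nonzero past variation with $\eta(t_i^+)=0$ and $\Omega^-\le0$. Its extension by zero lies in $\mathcal C$ and violates (4b). The same decomposition at $t_f$ justifies Step 4.

The backward sweep uses $c(\nu-c)=N(c,c)$ equations, and it is executed only if $c_k\le c\le p_k$. If the forward sweep is executed too, then $\dim V=p-c$, and the total load is
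$$c(\nu-c)+(p-c)(\nu-p)+\binom{p-c+1}2=N(p,c).$$
In both cases the load is at most $N_k$, by Lemma 2.1 and the monotonicity of $N$. □

## 4 Lower Bound for All Schemes

### 4.1 Threshold Problems and the Jacobi System

**Definition 4.1** Problem (3) is a *threshold problem* if the following conditions hold:

(i) condition (4a) is satisfied, and $\dim V^-=p_k$, $\operatorname{codim}V^+=c_k$ on every arc $J_k$;

(ii) $\Omega$ is positive semidefinite on $\mathcal C$ with a one-dimensional kernel;

(iii) a generator of this kernel has $\eta\ne0$ on every arc with $N_k>0$.

Such problems are constructed in Sect. 5.1. We fix one of them. Let $\Delta A(t)$ and $\Delta W(t)=\Delta W(t)^T$ be smooth $\nu\times\nu$ matrices with compact support in the union of the open arcs. Add to $f_1$ the function
$$E\,\Delta A\,\bar x+\frac{\lambda^T}{2|\lambda|^2}\,\bar x^T\Delta W\bar x,\qquad\bar x:=E^T(x-\hat x(t)).\tag{11}$$
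Since $\lambda E=0$, the extremal, its adjoint and its switching function are unchanged. The only effect on (5) and (6) is to replace $(A,W)$ by $(A+\Delta A,W+\Delta W)$. Let $\mathcal P_\varepsilon$ be the class of these problems with $\sup_t(\|\Delta A\|+\|\Delta W\|)<\varepsilon$. For small $\varepsilon$, condition (i) persists, because the ranks in it are maximal.

Let $t$ lie in an arc with $N_k>0$. In the threshold problem, a nonzero past or future variation with $\eta(t)=0$ extends by zero to an element of $\mathcal C$ outside the kernel. Hence $\Omega_t^\pm$ is positive definite on such variations, and this also persists for small $\varepsilon$. Minimizing $\Omega_t^\pm$ for given $\eta(t)$ therefore defines quadratic forms $P^\pm(t)$ on $V^\pm(t)$. They depend smoothly on parameters in (11).

We use the same symbol for a quadratic form and its symmetric bilinear form, and set
$$\Lambda^\pm(t)=\{(\eta,\psi)\in\mathbb R^{2\nu}:\ \eta\in V^\pm,\ \ \psi^T\tilde\eta=\pm P^\pm(\eta,\tilde\eta)\ \ \forall\tilde\eta\in V^\pm\}.$$
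These subspaces are Lagrangian for $\omega((\eta,\psi),(\tilde\eta,\tilde\psi))=\psi^T\tilde\eta-\tilde\psi^T\eta$. The space $\Lambda^-(t)$ depends only on the data before $t$, and $\Lambda^+(t)$ only on the data after $t$.

**Lemma 4.1** *Inside the arc, $\Lambda^\pm$ are transported by the Jacobi system*
$$\dot\eta=A\eta,\qquad\dot\psi=-A^T\psi-W\eta.\tag{12}$$
*The maps $\zeta\mapsto\eta(t)$ and $(\eta,\psi)\mapsto\eta$ identify both the kernel of $\Omega|_{\mathcal C}$ and the space $\Lambda^-\cap\Lambda^+$ with the kernel of $P:=(P^-+P^+)|_V$.*

*Proof* For solutions $\eta,\tilde\eta$ of $\dot\eta=A\eta$ in $V^\pm$, the derivative of $\pm P^\pm(\eta,\tilde\eta)$ is $-\eta^TW\tilde\eta$. By (12), this is also the derivative of $\psi^T\tilde\eta$, which proves the first assertion.

The form $\Omega|_{\mathcal C}$ is the direct sum of a positive definite form and $P$. For $\eta\in V$, the two prescriptions for $\psi$ agree on $V$ exactly when $\eta\in\operatorname{Ker}P$. They then determine $\psi$, since $V^-+V^+=\mathbb R^\nu$. □

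Let $\mathcal G$ be the space of quadratic forms on $\mathbb R^{2\nu}$ that vanish on $\{\eta=0\}$. We identify a pair of constant matrices $(\Delta A,\Delta W)$ with the element
$$\chi(\eta,\psi)=2\psi^T\Delta A\,\eta+\eta^T\Delta W\eta$$
of $\mathcal G$. Let $\pi^\pm\chi$ be the restriction of $\chi$ to $\Lambda^\pm$, and put
$$\pi=(\pi^-,\pi^+),\qquad s=\binom{\nu+1}2.$$

**Lemma 4.2** *Suppose that $\Lambda^-\cap\Lambda^+$ is spanned by a vector $\xi\ne0$. Then $\dim\pi(\mathcal G)=N_k+s-1$. Moreover, if $\chi(\xi,\tilde\xi)=0$ for all $\chi\in\mathcal G$, then $\tilde\xi=0$.*

*Proof* Write $V^-=V\oplus V'$ and $V^+=V\oplus V''$. The dimensions of $V,V',V''$ are $q,c,e$ in the notation of (8). The space $\Lambda^\pm$ contains all $(0,\psi)$ with $\psi\perp V^\pm$. Hence $\pi\chi=0$ means that, for both signs,
$$\Delta A\,V^\pm\subset V^\pm,\qquad\eta^T\Delta W\eta=\mp2P^\pm(\eta,\Delta A\,\eta)\quad\forall\eta\in V^\pm.$$

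The inclusions annihilate four blocks of $\Delta A$, which gives $q(c+e)+2ce$ conditions. The two prescriptions for $\Delta W$ are compatible exactly when $P(\eta,\Delta A\,\eta)=0$ on $V$. As the remaining block $\Delta A|_V$ varies, this expression runs through all quadratic forms on $V$ that vanish on the line $\operatorname{Ker}P$. Compatibility thus gives $\binom{q+1}2-1$ further conditions. Finally, $\Delta W$ is determined except for its $V'\times V''$ block, which gives $s-ce$ conditions. By (8), the sum is $N_k+s-1$.

For the second assertion, $\xi=(\eta,\psi)$ has $\eta\ne0$ by Lemma 4.1, and
$$\chi(\xi,\tilde\xi)=\psi^T\Delta A\,\tilde\eta+\tilde\psi^T\Delta A\,\eta+\eta^T\Delta W\tilde\eta.$$
Varying $\Delta W$ gives $\tilde\eta=0$. Varying $\Delta A$ then gives $\tilde\psi=0$. □

### 4.2 Exchange of Messages Between Two Sides

This subsection does not refer to the control problem. Let $\theta=(\theta^-,\theta^+)$ vary near a point $\theta^*$ in a product of Euclidean spaces. Let $X^\pm(\theta^\pm)$ be smooth symmetric $\nu\times\nu$ matrices such that $Z=X^--X^+$ has a one-dimensional kernel at $\theta^*$. Let $\kappa(\theta)$ be the eigenvalue of $Z$ near zero, $v(\theta)$ a smooth unit eigenvector, and $\Gamma=\{\kappa=0\}$. Then $D\kappa\,\delta=v^T(DZ\,\delta)v$.

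Consider real *messages* $w_1,\dots,w_L$. Each belongs to one of the sides $-$ and $+$, and has the form
$$w_l=F_l(\theta^\pm,w_1,\dots,w_{l-1}),\qquad F_l\in C^1,$$
with the sign of its side. Write $\mathbf w_l(\theta)=(w_1,\dots,w_l)$. Let $\mathcal K_l^\pm(\theta)$ be the common kernel of the partial derivatives $\partial F_j/\partial\theta^\pm$, taken over the messages $j\le l$ of side $\pm$. Induction on $l$ gives
$$\operatorname{Ker}D\mathbf w_l=\mathcal K_l^-\times\mathcal K_l^+,\tag{13}$$
$$\mathbf w_l(\theta)=\mathbf w_l(\tilde\theta)\quad\Longrightarrow\quad\mathbf w_l(\theta^-,\tilde\theta^+)=\mathbf w_l(\theta).\tag{14}$$

For $0\le l\le L$, define
$$T_l^\pm=DX^\pm\,\mathcal K_l^\pm,\qquad R_l^\pm=(T_l^\pm v)^\perp\subset\mathbb R^\nu.$$
Thus $T_l^\pm$ consists of the first-order changes of $X^\pm$ that the first $l$ messages do not detect. Spaces written without an argument are taken at $\theta^*$.

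**Lemma 4.3** *Suppose that $R_0^\pm=\{0\}$. Suppose also that the dimensions of*
$$\mathcal K_l^\pm(\theta),\qquad R_l^\pm(\theta),\qquad R_l^\pm(\theta)\cap\mathbb Rv(\theta)\qquad(0\le l\le L)\tag{15}$$
*are constant for $\theta\in\Gamma$ near $\theta^*$. Then one of the following holds:*

(a) *There is a $C^1$ curve through $\theta^*$ on which $\mathbf w_L$ is constant and $\kappa$ has a nonzero derivative.*

(b) *The space $\{(S^-,S^+)\in T_L^-\times T_L^+:\ v^TS^-v=v^TS^+v\}$ has dimension at most $s-1$.*

*Proof* Call side $\pm$ *active* at stage $l$ if $v\notin R_l^\pm$. This means that some direction in $\mathcal K_l^\pm$ changes $\kappa$ to first order. Both sides are active at stage $0$. A message changes only the spaces of its own side, and increases the dimension of $R^\pm$ by at most one. Let $l^*$ be the first stage at which a side is inactive, and put $l^*=L$ if there is none.

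*(i) Constant rank off $\Gamma$.* We show by induction that, for $l\le l^*$, the dimensions of $\mathcal K_l^\pm$ are constant in a full neighborhood of $\theta^*$. This is clear for $l=0$. Assume it for $l-1$, and let $w_l$ belong to side $-$, say.

By (13), $\mathbf w_{l-1}$ has constant rank. Side $+$ is active at stage $l-1$, so there is $\delta^+\in\mathcal K_{l-1}^+$ with $D\kappa\,(0,\delta^+)\ne0$. The constant rank theorem gives a $C^1$ family of curves $\alpha\mapsto\vartheta(\theta,\alpha)$ in the level sets of $\mathbf w_{l-1}$, with $\vartheta(\theta,0)=\theta$ and $\partial_\alpha\vartheta(\theta^*,0)=(0,\delta^+)$. By (14), the point $\tilde\theta=(\theta^-,\vartheta^+(\theta,\alpha))$ lies in the same level set as $\theta$.

Fix a small $\alpha_0>0$. Then $\kappa(\tilde\theta)$ has opposite signs at $\alpha=\pm\alpha_0$ when $\theta=\theta^*$, and hence for all nearby $\theta$. For some intermediate $\alpha$, the point $\tilde\theta$ lies in the part of $\Gamma$ where the dimensions (15) are constant. The space $\mathcal K_l^-$ depends only on $\theta^-$ and $\mathbf w_{l-1}$, so $\mathcal K_l^-(\theta)=\mathcal K_l^-(\tilde\theta)$. This completes the induction.

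Consequently, for $l\le l^*$, the set
$$\mathcal B_l=\{\theta:\ \theta^-=\theta^{*-},\ \mathbf w_l(\theta)=\mathbf w_l(\theta^*)\}$$
is a $C^1$ manifold near $\theta^*$, with tangent space $\{0\}\times\mathcal K_l^+$. The space $T_l^-(\theta)$ is constant on it. If both sides are active at stage $L$, a curve in $\mathcal B_L$ gives (a). Otherwise we may assume that side $-$ becomes inactive at stage $l^*$, while side $+$ is still active.

*(ii) Moving the null vector.* For $l\le l^*$, put
$$Y_l=\{v'\in\mathbb R^\nu:\ Zv'\in T_l^+v\}.$$
The range of $Z$ is $v^\perp$. It does not contain $T_l^+v$, because side $+$ is active. Therefore
$$\dim Y_l=\nu-\dim R_l^+.\tag{16}$$

Let $v'\in Y_l$, and choose $\delta^+\in\mathcal K_l^+$ with $(DX^+\delta^+)v=Zv'$. Then $D\kappa\,(0,\delta^+)=0$. Since the differential of $\kappa$ on $\mathcal B_l$ is nonzero, there is a $C^1$ curve $\theta(\alpha)$ in $\mathcal B_l\cap\Gamma$ with initial velocity $(0,\delta^+)$. Differentiating $Zv=0$ along it gives $Z\dot v=Zv'$. After rescaling, the null vector along the curve is
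$$v(\alpha)=v+\alpha v'+o(\alpha).$$

The spaces $R_l^-(\theta(\alpha))=(T_l^-v(\alpha))^\perp$ have constant dimension and hence vary continuously. So every $\tilde v\in R_l^-$ is a limit of vectors $\tilde v(\alpha)\in R_l^-(\theta(\alpha))$. If $S\in T_l^-$ and $Sv=0$, then $\tilde v(\alpha)^TS(v(\alpha)-v)=0$. Dividing by $\alpha$ and passing to the limit, we obtain
$$S\in T_l^-,\ \ Sv=0\quad\Longrightarrow\quad\tilde v^TSv'=0\qquad\forall\tilde v\in R_l^-,\ v'\in Y_l.\tag{17}$$
For $l<l^*$, both (16) and (17) also hold with the sides interchanged.

At stage $l^*$, the hypothesis on (15) keeps side $-$ inactive along the curve. Thus $v(\alpha)^TSv(\alpha)=0$ for all $S\in T_{l^*}^-$. Differentiation gives $Y_{l^*}\subset R_{l^*}^-$, and (16) yields
$$\dim R_{l^*}^-+\dim R_{l^*}^+\ge\nu.\tag{18}$$

*(iii) Counting conditions.* Let $\mathcal S$ be the space of symmetric matrices with $Sv=0$. It has dimension $s-\nu$. Applying the rank formula to $S\mapsto Sv$ on $T_{l^*}^\pm$ gives
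$$s-\dim T_{l^*}^\pm=\dim R_{l^*}^\pm+\operatorname{codim}_{\mathcal S}(T_{l^*}^\pm\cap\mathcal S).\tag{19}$$

For $1\le j<\nu$, let $l$ be the first stage at which $\dim R_l^-+\dim R_l^+=j$. By (18), $l<l^*$. Suppose that $w_l$ belongs to side $-$, and put $i=\dim R_l^-$. Let $v_1,\dots,v_i$ be the basis of $R_l^-$ obtained by adding one vector at each increase of $R^-$. The vectors $v,v_1,\dots,v_i$ are independent, since the side is active.

By (16), $\dim Y_l=\nu-j+i$. So we can choose $\nu-j$ vectors $v'\in Y_l$ that are independent modulo $\operatorname{span}(v,v_1,\dots,v_{i-1})$. By (17), the corresponding functionals $S\mapsto v_i^TSv'$ vanish on $T_{l^*}^-\cap\mathcal S$.

All functionals collected in this way for side $-$ are independent on $\mathcal S$. To see this, take a nontrivial linear combination, and let $i$ be the largest index that occurs. The terms with this index add up to $v_i^TSv'$, where $v_i$ and $v'$ are both nonzero modulo $\operatorname{span}(v,v_1,\dots,v_{i-1})$. Some symmetric $S$ annihilates this span and has $v_i^TSv'\ne0$. All terms with smaller indices vanish on this $S$, so the combination is not zero.

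The same argument applies to side $+$. Adding (19) for the two sides and using (18), we obtain
$$2s-\dim T_{l^*}^--\dim T_{l^*}^+\ \ge\ \nu+\sum_{j=1}^{\nu-1}(\nu-j)=s.$$
Since side $+$ is active, the equation in (b) is nontrivial on $T_{l^*}^-\times T_{l^*}^+$. Its solution space there has dimension at most $s-1$. As $T_L^\pm\subset T_{l^*}^\pm$, assertion (b) follows. □

### 4.3 The Load on a Cell

It is not enough to cut the time interval once and count the equations crossing the cut, because the record also carries information between the two sides. We therefore divide each cell into many pieces. We then find one piece whose own messages must account for the information revealed by both sides.

Fix a scheme on $\mathcal P_\varepsilon$. Divide every cell of an arc with $N_k>0$ into $m=s+2$ consecutive *pieces*. For each piece $j$, choose a smooth function $\beta_j\ge0$ with integral one and support in the interior of the piece. We restrict (11) to the finite-dimensional family
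$$(\Delta A(t),\Delta W(t))=\sum_j\beta_j(t)\theta_j,\qquad\theta_j\in\mathcal G,$$
where $\theta=(\theta_j)$ lies in a small ball about zero.

The transition matrix $\Psi$ of (12) preserves $\{\eta=0\}$. For a time $t'$ in the cell of piece $j$, the formula
$$M_j\chi=\int\beta_j(t)\,\chi\circ\Psi(t,t')\,dt$$
therefore defines a linear map of $\mathcal G$ into itself. We choose the supports so short that every $M_j$ is invertible at $\theta=0$, and the ball so small that this remains true on it.

Let $\mu(\theta)$ be the least eigenvalue of $\Omega$ on $\mathcal C$. On a small ball it is simple and smooth, and all other eigenvalues are positive. Its derivative in the direction $\theta_j=(0,I)$ is $\int\beta_j|\eta|^2dt>0$, where $\eta$ belongs to a unit eigenvector. Hence $\Gamma=\{\mu=0\}$ is a hypersurface through zero. The SSC hold exactly where $\mu>0$.

**Proposition 4.1** *There is a point $\theta^*\in\Gamma$ with the following property. Suppose that the run for $\theta^*$ reaches a vertex of the tree while its load on some cell of some arc $J_k$ is still less than $N_k$. Then this vertex is also reached for a parameter with $\mu>0$ and for a parameter with $\mu<0$.*

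*Proof* *(i) Messages.* Fix a vertex and a cell in an arc with $N_k>0$, and number the pieces of this cell $1,\dots,m$ from left to right. Consider the instructions that precede the vertex, and ignore the branching tests. The parameters for which these instructions are executable form an open set $O$.

For each integration covering the cell, list the components of its solution at the moment when it leaves each piece. Arrange all these numbers in the order of computation, as $w_1,\dots,w_L$. If the load on the cell is $K$, then each piece contributes $K$ numbers.

Hold the parameters of the other cells fixed. At any point of the computation, the record and the solutions outside the cell are $C^1$ functions of the numbers already listed. The solutions on piece $j$ are $C^1$ functions of their entry values, the record and $\theta_j$. By differentiable dependence for ordinary differential equations, a number contributed by piece $j$ thus has the form
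$$w_l=F_l(\theta_j,w_1,\dots,w_{l-1}),\qquad F_l\in C^1.\tag{20}$$
These functions are also $C^1$ in the parameters held fixed.

*(ii) Cuts.* For $1\le i<m$, cut the cell at the time $t'$ between pieces $i$ and $i+1$. Put $\theta^-=(\theta_1,\dots,\theta_i)$ and $\theta^+=(\theta_{i+1},\dots,\theta_m)$. Two Lagrangian subspaces have a common Lagrangian complement. Near any point of $\Gamma$, we can therefore choose linear symplectic coordinates in which
$$\Lambda^\pm(t')=\{(v,X^\pm(\theta^\pm)v):\ v\in\mathbb R^\nu\},$$
with symmetric matrices $X^\pm$. By Lemma 4.1, the difference $X^--X^+$ is singular exactly on $\Gamma$, and there it has a one-dimensional kernel. This is the setting of Sect. 4.2.

Vary $\theta_j$ in a direction $\chi$. For a solution $\xi$ of (12) and its variation $\delta\xi$, direct differentiation gives
$$\frac d{dt}\,\omega(\xi,\delta\xi)=\beta_j\,\chi(\xi).$$
For a family of vectors $\xi=(v,Xv)$, we have $\omega(\xi,\delta\xi)=-v^T\delta X\,v$. Integrate from the end of the cell on the side of piece $j$, where $\xi$ can be held fixed, to $t'$. Identifying matrices with quadratic forms on $\Lambda^\pm$, we obtain
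$$\delta X^-=-\pi^-M_j\chi\quad(j\le i),\qquad\delta X^+=\pi^+M_j\chi\quad(j>i).\tag{21}$$
In particular, $T_0^\pm=\pi^\pm\mathcal G$. The second assertion of Lemma 4.2 gives $R_0^\pm=\{0\}$.

*(iii) Choice of $\theta^*$.* By (21), the dimensions (15) do not depend on the symplectic coordinates. They are determined by the ranks of three kinds of linear maps: the partial derivatives defining $\mathcal K_l^\pm$, these together with $\delta\mapsto(DX^\pm\delta)v$, and these together with $\delta\mapsto v^T(DX^\pm\delta)v$.

All these maps are locally continuous on $\Gamma\cap O$. Their ranks are therefore locally constant outside a nowhere dense subset. There are finitely many vertices, cells and cuts, and we choose $\theta^*\in\Gamma$ outside all the exceptional sets. Lemma 4.3 then applies at $\theta^*$ to every cut and every vertex on its run.

*(iv) Choice of the cut.* Now take a vertex and a cell as in the statement, so that $K<N_k$. At $\theta^*$, identify the phase spaces at all times of the cell by means of $\Psi$. Then $\Lambda^\pm$, $\pi^\pm$ and $M_j$ do not depend on the cut.

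Let $\mathcal T_j\subset\mathcal G$ be the image under $M_j$ of the common kernel of the $K$ partial derivatives $\partial F_l/\partial\theta_j$ belonging to piece $j$. Its codimension is at most $K$. By (20) and (21), the final spaces $T_L^\pm$ for cut $i$ are
$$T^-(i)=\sum_{j\le i}\pi^-\mathcal T_j,\qquad T^+(i)=\sum_{j>i}\pi^+\mathcal T_j.$$
Use the first formula also for $i=m$. The chain $T^-(1)\subset\dots\subset T^-(m)$ has $s+2$ members in a space of dimension $s$. Hence $T^-(i)=T^-(i+1)$ for some $i<m$. For this cut,
$$\pi(\mathcal T_{i+1})\subset T^-(i)\times T^+(i).$$
The two restrictions of a form agree on $\Lambda^-\cap\Lambda^+$. So $\pi(\mathcal T_{i+1})$ lies in the space described in Lemma 4.3(b). On the other hand, Lemma 4.2 gives
$$\dim\pi(\mathcal T_{i+1})\ge\dim\pi(\mathcal G)-K=N_k+s-1-K\ge s.$$
Thus (b) is impossible, and (a) holds.

The curve in (a) is transversal to $\Gamma$, so $\mu$ takes both signs on it. All messages, and therefore all entries of the record, are constant along the curve. Every branching test before the vertex then has the same outcome as for $\theta^*$. □

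### 4.4 Main Result

**Theorem 4.1** *Let Assumptions 2.1–2.3 hold, let (3) be a threshold problem, and let $\varepsilon>0$. Consider a scheme on $\mathcal P_\varepsilon$ that accepts whenever the SSC hold and rejects whenever $\Omega$ takes a negative value on $\mathcal C$. Then $\mathcal P_\varepsilon$ contains a problem satisfying the SSC on which the load is at least $N_k$ on every cell of $J_k$, for all $k=1,\dots,d+1$.*

*Conversely, there is a scheme that decides the SSC on $\mathcal P_\varepsilon$ with load at most $N_k$ on every cell of every arc $J_k$.*

*Proof* For the lower bound we may decrease $\varepsilon$. Follow the run for the point $\theta^*$ of Proposition 4.1. Call a vertex of this run *deficient* if, on arrival there, the load on some cell of some arc $J_k$ is less than $N_k$. The root is deficient, since Assumption 2.3 makes at least one $N_k$ positive.

Consider the last deficient vertex. By Proposition 4.1, it is reached for a parameter $\theta'$ with $\mu(\theta')>0$ and for a parameter with $\mu<0$. These require different answers, so the vertex is not a stop. Its successor on the run is not deficient. Hence the vertex is an integration after which all loads have reached the values $N_k$. This integration is also executed for $\theta'$, which proves the lower bound.

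The matrices $A$ are uniformly bounded on $\mathcal P_\varepsilon$, so the converse follows from Proposition 3.1. □

**Remark 4.1** The theorem is a worst-case statement about exact tests. The hard problem depends on the scheme, and its least eigenvalue may be very small. The theorem counts equations, not arithmetic operations. It also does not exclude savings on subclasses that are not preserved by (11), such as autonomous problems or problems whose feedback is required to come from eliminating the adjoint.

## 5 Examples

### 5.1 Threshold Problems for Every Control Structure

We now show that Theorem 4.1 applies in all dimensions covered by Assumption 2.3, and that the usual regularity conditions do not lower the count.

**Proposition 5.1** *Let $n,a,r,d$ satisfy Assumption 2.3, and let $U=[-1,1]$. Let $\hat u$ be any piecewise constant function with values in $\{-1,0,1\}$ and $d$ jumps. There is a threshold problem with reference control $\hat u$ and constant feedbacks $u^k$ such that:*

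(i) *on the arcs with $\hat u=\pm1$, the switching function vanishes only at switching times;*

(ii) *$D^i(H)>0$ at every switch between two bang arcs;*

(iii) *the arcs with $\hat u=0$ are singular of order one and satisfy the strict generalized Legendre–Clebsch condition $-\partial\ddot\sigma/\partial u>0$.*

*For small $\varepsilon$, these three properties hold throughout $\mathcal P_\varepsilon$.*

*Proof* We first choose the jumps. Take a list of $a+d+\nu-r$ vectors in $\mathbb R^\nu$, any $\nu$ of which are independent, beginning with the first $a$ unit vectors. Call the next $d$ vectors $b_1,\dots,b_d$. Let the last $\nu-r$ vectors span the kernel of an $r\times\nu$ matrix $C_0$. Consider the variations
$$\eta_1=(\zeta_0,0),\qquad\eta_{k+1}=\eta_k+b_k\tau_k,\qquad C_0\eta_{d+1}=0.\tag{22}$$
The corresponding spaces $V_k^-$ and $V_k^+$ are spanned by the first $a+k-1$ vectors of the list and by the remaining ones, respectively. They satisfy Definition 4.1(i). As $\zeta$ runs through $\mathcal C$, the vector $\eta_k$ runs through $V_k=V_k^-\cap V_k^+$. This space is nonzero exactly when $N_k>0$, and the indices with this property are consecutive.

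If $V_k$ and $V_{k+1}$ are both nonzero, then $V_k\ne\mathbb Rb_k$. Otherwise $b_k\in V_k^-$, which by the choice of the list forces $V_k^-=\mathbb R^\nu$ and hence $V_k^+=\mathbb Rb_k$. Since $\nu\ge2$, the vector $b_k$ would be the last in the list, giving $V_{k+1}=\{0\}$.

We can therefore choose $\zeta^*\in\mathcal C$ such that $\eta_k^*\ne0$ whenever $V_k\ne\{0\}$, and $\eta_k^*\notin\mathbb Rb_k$ whenever $V_k$ and $V_{k+1}$ are both nonzero. Let $\Pi_k$ be the orthogonal projection onto $(\eta_k^*)^\perp$, and put
$$\Omega_0(\zeta)=\sum_k|\Pi_k\eta_k|^2.$$
If $\zeta\in\mathcal C$ and $\Omega_0(\zeta)=0$, then $\eta_k=\alpha_k\eta_k^*$. By (22), $(\alpha_{k+1}-\alpha_k)\eta_k^*\in\mathbb Rb_k$, so the factors agree on all arcs with $V_k\ne\{0\}$. The vectors $\eta_k$ determine $\zeta$. Hence the kernel of $\Omega_0$ on $\mathcal C$ is $\mathbb R\zeta^*$.

Next we construct the dynamics. Choose smooth functions $\beta_k\ge0$ with integral one and support in the interior of $J_k$. Since $\nu\ge2$, there is a smooth, nowhere vanishing function $B(t)\in\mathbb R^\nu$ that equals $-b_i/[\hat u]^i$ near each $t_i$ and is a unit vector orthogonal to $\eta_k^*$ on the support of $\beta_k$.

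Put $\delta_i=1$ at a switch between two bang arcs, and $\delta_i=0$ otherwise. Choose a function $\sigma_0$ that is smooth on each arc, vanishes on the arcs with $\hat u=0$, and satisfies $\sigma_0\hat u<0$ on the other arcs except at switching times. Near $t_i$, we require
$$\sigma_0(t)=-\tfrac12|B|^2\hat u(t)(t-t_i)^2-\delta_i[\hat u]^i(t-t_i),\tag{23}$$
which is consistent with these signs. For constants $\gamma>0$ and $\mu_0$, define
$$\hat x'(t)=\int_0^tB\hat u,\qquad\lambda'(t)=-\gamma\int_0^t(\hat x')^T,$$
$$\sigma_1=\gamma\sigma_0-\lambda'B,\qquad Q=\sum_k\beta_k\,(\Pi_k-\mu_0I).$$
By (23), $\sigma_1$ is $C^1$ near $t_i$ and has zero second derivative on both sides. It is therefore smooth.

With $x=(x',x_n)\in\mathbb R^\nu\times\mathbb R$, consider the problem
$$\begin{aligned}\min\quad&x_n(t_f)+\lambda'(t_f)x'(t_f),\\ \text{s.t.}\quad&\dot x'=B(t)u,\\ &\dot x_n=\tfrac\gamma2|x'|^2+\tfrac12(x'-\hat x')^TQ\,(x'-\hat x')+\sigma_1(t)u,\\ &x_i(0)=0\quad(i>a),\qquad C_0(x'(t_f)-\hat x'(t_f))=0.\end{aligned}$$
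Its data are smooth, because $Q$ vanishes near the switching times. The trajectory of $\hat u$ from the origin is an extremal with $\lambda=(\lambda',1)$, $\rho=0$ and $\sigma=\gamma\sigma_0$. We have $D^i(H)=4\gamma\delta_i$ and $[H_x]^i=0$. This proves (i) and (ii).

Definition 4.1 does not depend on the frame of $\operatorname{Ker}\lambda$, so we may use the first $\nu$ components of $y$ as coordinates. They satisfy (22), and (5) becomes
$$\Omega=\Omega_0+\gamma\Big(\sum_i4\delta_i\tau_i^2+\sum_k(t_k-t_{k-1})|\eta_k|^2\Big)-\mu_0\sum_k|\eta_k|^2.$$
Choose $\mu_0$ as the least eigenvalue on $\mathcal C$ of the sum of the first two terms, relative to the positive definite form $\sum_k|\eta_k|^2$. For small $\gamma$, this eigenvalue is simple and less than one, and its eigenspace is close to $\mathbb R\zeta^*$. Thus we have a threshold problem.

Finally,
$$-\frac{\partial\ddot\sigma}{\partial u}=B^T(\gamma I+Q)B=\gamma|B|^2+(1-\mu_0)\sum_k\beta_k>0,$$
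which proves (iii). The perturbation (11) changes this quantity by $O(\varepsilon)$ and leaves $\sigma$ unchanged. □

**Remark 5.1** For a scalar bang-bang extremal with properties (i) and (ii), the SSC (4) imply strong local optimality, cf. [1, 2]. Conversely, under (4a), a negative value of $\Omega$ on $\mathcal C$ excludes local optimality. For the bang-bang examples above, the lower bound therefore holds for every scheme that decides strong local optimality on $\mathcal P_\varepsilon$, whether or not it uses the induced problem.

### 5.2 Comparison of the Counts

The van der Pol example in [3] has $n=3$, $a=r=0$ and $d=2$. For these dimensions, the test in [3] has loads $0,4,9$ on the three arcs. The optimal worst-case loads are $0,2,3$.

More generally, let $r=0$ and $a+d<n$. On an arc with $p_k>0$, the ratio of (1) to (2) is
$$\frac{2n+p_k+1}{2n-p_k-1}\le3,$$
and it tends to one as $(a+d)/n\to0$. Hence the count in [3] is asymptotically optimal for a free endpoint and few optimization variables. For fixed $n$ and large $d$, the sum of (1) over the arcs grows like $d^3/6$, whereas the sum of (2) grows like $d\binom n2$.

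Terminal constraints give a further saving. For $a=0$, $r=n-1$ and $d=n$, formula (2) becomes $N_k=(k-1)(n-k+1)$. The values for $n=6$ are as follows.

| Arc $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | Sum |
|---|---|---|---|---|---|---|---|---|
| Test in [3] | 0 | 7 | 15 | 24 | 34 | 45 | 57 | 182 |
| One symmetric $n\times n$ equation | 21 | 21 | 21 | 21 | 21 | 21 | 21 | 147 |
| Optimum $N_k$ | 0 | 5 | 8 | 9 | 8 | 5 | 0 | 35 |

## 6 Conclusions

Under Assumptions 2.1–2.3, and among the schemes of Definition 2.2, the worst-case cost of verifying the SSC is exactly $N_k$ scalar equations on the $k$th arc. This number is the dimension of three objects taken together: the space of state variations that can still meet the terminal constraints, its subspace of critical state variations, and one quadratic form on that subspace. Two sweeps transport these objects. By Theorem 4.1, no choice of nonlinear equations, further sweeps or branching can save a single equation on any cell.

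A free final time and boundary conditions that couple the two endpoints were not treated. The optimal counts for these cases, for autonomous problems, and for a model in which quadratures are free are left open.
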